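\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\def\E{\mathsf{E}}
\def\OPT{\mathrm{OPT}}
\def\calA{\mathcal{A}}
\def\eachg{\textsf{ForEach}}
\def\allg{\textsf{ForAll}}
\def\optg{\textsf{ForOpt}}

\title{Targeted Sampling for Black-Box Optimization:\\ A Sharp Threshold on the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large sum of nonnegative costs is often minimized by running a solver on a small weighted sample of its terms. Cohen (2015) scales up multi-objective pps probabilities by a common factor until the solution passes a test, and asks whether targeting the probabilities allows smaller samples. We answer this question for minimization over an arbitrary family of objectives, with the solver as a black box.

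Say that a Poisson sample has \emph{margin} $\theta$ if every solution keeps on the sample a $\theta$ fraction of its excess cost, up to a sufficiently small expected error. Suppose that some unknown probabilities of total $k$ have margin $\theta$. Our algorithm finds and certifies a near-optimal solution with polynomially many solver calls, each on $(1+O(\gamma))k/\theta$ keys plus an additive term that does not depend on the data. Here $\gamma>0$ is any small constant. Given $k$, a deterministic solver and upper bounds on the pps probabilities, one pass over the data suffices, and the number of calls depends on the multi-objective overhead instead of the number of keys.

In the worst case the value $k/\theta$ is a sharp threshold: there are instances on which every algorithm that calls the solver on $(1-O(\gamma))k/\theta$ keys, with any weights, needs $\exp(\Omega(\gamma^3k))$ calls.
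\end{abstract}

\section{Introduction}

Clustering, empirical risk minimization and many other problems ask for a solution that minimizes a sum with one term per record. Good solvers for these problems tend to scale badly, so they are applied to a weighted sample. The size of that sample determines which solvers we can afford.

We model the data as a set $X$ of $n$ keys and the solutions as a family $F$ of nonnegative vectors. Solution $f$ has cost $f_x$ at key $x$ and total cost $f(X)=\sum_x f_x$. We assume no structure on $F$. It is accessed only through a solver, which receives a weighted sample and returns a solution that is approximately optimal for that sample.

Cohen~\cite{Cohen15} distinguishes three guarantees for a sample. With \eachg, each cost is estimated well in isolation. With \allg, all costs are estimated well at once. With \optg, a solution that is good on the sample is good on the data. Her algorithm for \optg\ starts with the multi-objective pps (probability proportional to size) probabilities, which provide \eachg. It doubles all of them until the cost of the returned solution agrees with its estimate. Section~10 of~\cite{Cohen15} leaves open whether an algorithm can target the probabilities and succeed with a smaller sample. The following variant of an example from that paper shows what is at stake.

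\begin{example}\label{ex:gap}
Take a key $x_0$ and blocks $B_0,\dots,B_d$ of $d$ keys each, with $d$ even, so $n=\Theta(d^2)$. There are three kinds of solutions, each with cost $0$ at the keys not mentioned.
\begin{itemize}
\item The optimum costs $1$ at $x_0$.
\item For each half $A$ of $B_0$, a solution costs $4/d$ at each key of $A$.
\item For each $j\ge1$, a solution costs $2$ at $x_0$ and $2/d$ at each key of $B_j$.
\end{itemize}
The base pps probabilities are $2/d$ on $B_0$ and $1/(2d)$ on the other blocks. If we scale them by at most $d/8$, then with probability $1-e^{-\Omega(d)}$ the sample misses half of $B_0$, and the solver returns a solution of sample cost $0$ and true cost $2$. If we scale them by more, the expected sample size is at least $d^2/16=\Omega(n)$. Yet the $O(\sqrt n)$ keys of $B_0\cup\{x_0\}$ identify the optimum.
\end{example}

An algorithm that knew $F$ could search for the best probabilities. Ours sees only the solutions that the solver returns, and each of these may be fitted to the sample it was computed from. We show that the price of not knowing the best probabilities is governed by their \emph{margin} $\theta$: the fraction of its excess cost that every solution retains on the sample (Section~\ref{sec:margin}). In Example~\ref{ex:gap}, a sample of size $d+2$ has margin $1/3$.

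Fix a margin $\theta$, a slack $\gamma$, an accuracy $\epsilon$ and an $\alpha$-approximate solver. Let $k$ be the expected size of any Poisson sample that has margin $\theta$ with error at most $(\gamma\theta)^2\epsilon/(48\alpha)$. We prove the following.
\begin{itemize}
\item Without knowing that sample or its size, we find with high probability a solution of cost at most $\alpha\OPT/(1-\epsilon)$. Every call to the solver has at most
\[
(1+10\gamma)\,\frac{k+O\big(\gamma^{-2}\log\frac{\alpha}{\gamma\theta\epsilon}\big)}{\theta}
\]
keys. The number of calls is polynomial in $n$, $\alpha$, $1/(\gamma\theta\epsilon)$ and the logarithm of the approximation ratio of a starting solution (Theorem~\ref{thm:main}).
\item Suppose the solver is deterministic and we are given $k$ and upper bounds of total $h$ on the base pps probabilities. Then, up to constant factors in $\gamma$ and in the errors, we get the same guarantee with probability $2/3$ from one pass over the data. In the number of calls, $n$ is replaced by a polynomial in $h$, $k$ and the parameters (Theorem~\ref{thm:pool}).
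\item There are instances with an exact solver and zero error on which calls of $(1-4\gamma)k/\theta$ keys are useless unless there are $\exp(\Omega(\gamma^3k))$ of them. This holds for all randomized algorithms and all weights (Theorem~\ref{thm:lower}).
\end{itemize}
The answer to the open question therefore has two parts. Targeting can match the best sample that has a constant margin, up to a constant factor and the additive term, on every family $F$. But no algorithm with polynomially many calls can always match the smallest sample on which optimization merely succeeds, or the smallest coreset.

Earlier guarantees for optimization over samples fix the shape of the distribution in advance. Sensitivity sampling~\cite{LS10,FL11} scales the pps probabilities by a dimension of $F$, and the adaptive methods of~\cite{Cohen15,CCK17} find the scale by testing. Recent work on $k$-means relaxes \allg\ while keeping sensitivity sampling~\cite{PSS26}. For sums of submodular functions, sensitivities can be polynomially worse than weights designed for the problem~\cite{Bao26}. In convex learning, optimization can need fewer samples than uniform convergence~\cite{CLY23}. We know of no earlier algorithm that competes, on each instance, with unknown sampling probabilities for \optg.

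We borrow several ideas. Reweighting the data in response to a solver that is run on small samples goes back to Clarkson~\cite{Clarkson95}, for constraints rather than sums. Sampling probabilities have been learned online to reduce the variance of stochastic gradients~\cite{NSYD17,BKL18}. Our notion of margin is a version of the isomorphic and offset conditions of learning theory~\cite{BM06,LRS15}. Our certificate uses the fact that the optimum on a sample is, in expectation, a lower bound on the true optimum~\cite{MMW99}. We also use online gradient descent~\cite{Zinkevich03}, sample compression~\cite{LW86}, and the method of hiding a random set from an oracle algorithm~\cite{SF11}.

\subsection{Organization}
In Section~\ref{sec:prelim} we define solvers and margins. Section~\ref{sec:learn} compares our sample with an unknown one and gives an online rule for choosing probabilities. Section~\ref{sec:main} presents and analyzes the algorithm. In Section~\ref{sec:pool} we run it on a single multi-objective sample. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} concludes.

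\section{Samples, solvers and margins}\label{sec:prelim}

\subsection{Poisson samples}
We identify a weighted sample with its weight vector $w\in\mathbb{R}_{\ge0}^X$. Its size is the number of nonzero weights. We write $f(w)=\sum_x f_xw_x$, and $f(X)$ when all weights are $1$. We assume that $\OPT=\min_{f\in F}f(X)$ is positive and is attained by some $f^*$.

For $p\in(0,1]^X$, the notation $W\sim p$ means that the $W_x$ are independent, with $W_x=1/p_x$ with probability $p_x$ and $W_x=0$ otherwise. Thus $\E f(W)=f(X)$, and the expected size is $|p|=\sum_xp_x$. Given positive bounds $\pi_x\ge\sup_{f\in F}f_x/f(X)$, the \emph{multi-objective pps sample} with parameter $\ell$ uses the probabilities $\min\{1,\ell\pi_x\}$. Its \emph{overhead} is $h=|\pi|\ge1$.

We use two standard tail bounds (see~\cite{Hoeffding63}).
\begin{description}
\item[Chernoff.] Take a sum of independent $[0,1]$ variables with mean at most $\mu$, and let $t\le1$. The sum exceeds its mean by $t\mu$ with probability at most $e^{-t^2\mu/3}$, and the same holds for the lower tail. The bound also applies to hypergeometric variables.
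\item[Azuma.] Take $T$ adapted variables with values in an interval of length $R$. Their average exceeds the average of their conditional means by $t$ with probability at most $e^{-2Tt^2/R^2}$, and the same holds for the lower tail.
\end{description}

\subsection{Solvers}
A \emph{solver} $\calA$ receives a weighted sample $w$ and returns some $f\in F$. We can evaluate a returned solution at any key, and we have no other access to $F$. The solver has \emph{reference} $g\in\mathbb{R}_{\ge0}^X$ and \emph{ratio} $\alpha\ge1$ if
\begin{equation}\label{eq:solver}
f(w)\le g(w)\ \text{ for every input $w$ and its output $f$},\qquad V:=g(X)\le\alpha\OPT .
\end{equation}
An exact solver has reference $f^*$, and an $\alpha$-approximate solver has reference $\alpha f^*$. The algorithm knows $\alpha$ but not $g$. Taking unit weights in \eqref{eq:solver} shows that $V\ge\OPT>0$.

\subsection{The margin of a sample}\label{sec:margin}
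The \emph{excess} of $f$ is $r_f=f(X)-g(X)$, and its excess on $w$ is $r_f(w)=f(w)-g(w)$. For $\theta\in(0,1]$ let $\psi(r)=\min\{r,\theta r\}$, and define
\begin{equation}\label{eq:gamma}
G(w)=\sup_{f\in F}\frac{\big(\psi(r_f)-r_f(w)\big)_+}{f(X)},\qquad \Gamma_\theta(p)=\E_{W\sim p}\,G(W).
\end{equation}
We say that $p$ has \emph{margin $\theta$ with error $\Gamma_\theta(p)$}. For $g=f^*$ we have $\psi(r_f)=\theta r_f$. The condition then says that every solution looks worse than the optimum by a $\theta$ fraction of the true difference, up to the error. A margin implies \optg\ and follows from \allg:

\begin{lemma}\label{lem:between}
Let $W\sim p$.
\begin{enumerate}
\item[(i)] The output $f$ of the solver on $W$ satisfies $\E[(r_f)_+/f(X)]\le\Gamma_\theta(p)/\theta$.
\item[(ii)] If $g=\alpha f^*$, then $\Gamma_\theta(p)\le(1+\alpha)\,\E\sup_{f\in F}|f(W)/f(X)-1|$ for every $\theta\le1$.
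\end{enumerate}
\end{lemma}
\begin{proof}
The output has $r_f(W)\le0$, so $\theta(r_f)_+\le G(W)f(X)$. This gives (i). For (ii), let $u$ be the supremum. Then $\psi(r_f)-r_f(W)\le r_f-r_f(W)\le u\,(f(X)+V)\le u(1+\alpha)f(X)$.
\end{proof}

A margin constrains only differences of costs. It can therefore need fewer keys than the $\epsilon^{-2}$ with which the algorithm of~\cite{Cohen15} starts.

\begin{example}[the mean, cf.~\cite{IKI94}]
Let $X$ be a set of $n\ge2$ Euclidean points with mean $0$, let $f_x=\|x-u\|^2$ for a center $u$, and let $g=f^*$. Take $p_x=\min\{1,\,k/n+k\|x\|/\sum_y\|y\|\}$, so $|p|\le2k$. Put $N=\sum_xW_x$ and $v=\sum_xW_xx$. Then $r_f=n\|u\|^2$ and $r_f(W)=N\|u\|^2-2\langle u,v\rangle$. Maximizing over $u$ with $\theta=1/2$ gives $G(W)\le\mathbf{1}[N<3n/4]+4\|v\|^2/(nV)$. Since $\mathrm{var}[N]\le n^2/k$ and $\E\|v\|^2\le nV/k$, we get $\Gamma_{1/2}(p)\le20/k$.
\end{example}

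\section{Competing with unknown probabilities}\label{sec:learn}

Suppose the solver returns a solution $f$ whose sample cost $f(W)$ is misleadingly low. The discrepancy splits over the keys as $f(X)-f(W)=\sum_xf_x(1-W_x)$. We think of the term of $x$ as its \emph{blame}.

The plan is as follows. If unknown probabilities $p^*$ have margin $\theta$, then about a $\theta$ fraction of the blame must fall on keys that we sample less often than $p^*$ does. On the other hand, an online rule with sample size about $|p^*|/\delta$ can hold that fraction to $\delta$. For $\delta<\theta$, the solver cannot keep misleading us.

\subsection{A coupling}
The first lemma says that our sample inherits the margin of $p^*$ once the undersampled keys are given their exact weight $1$.

\begin{lemma}\label{lem:couple}
Let $p,p^*\in(0,1]^X$ and $s\in[0,1]^X$, with $s_x=1$ whenever $p^*_x>p_x$. For $W\sim p$ put $W^s_x=s_x+(1-s_x)W_x$. There is a function $\bar G(W)\ge0$ with $\E\bar G(W)=\Gamma_\theta(p^*)$ such that, for every outcome $W$ and every $f\in F$,
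\[
r_f(W^s)\ \ge\ \psi(r_f)-\bar G(W)f(X).
\]
\end{lemma}
\begin{proof}
We construct $W^*\sim p^*$ independently for each key. With probability $s_x$, draw $W^*_x$ afresh, independently of $W_x$. The other branch occurs only if $p^*_x\le p_x$. In it, set $W^*_x=W_xp_x/p^*_x$ with probability $p^*_x/p_x$, and $W^*_x=0$ otherwise. Both branches give $W^*_x$ the right distribution, and $\E[W^*\mid W]=W^s$.

By \eqref{eq:gamma}, $r_f(W^*)\ge\psi(r_f)-G(W^*)f(X)$ for all $f$. The left side is linear in $W^*$. Take the expectation given $W$ and put $\bar G(W)=\E[G(W^*)\mid W]$.
\end{proof}

\subsection{The targeting rule}\label{sec:rule}
The rule has a budget $k>0$, parameters $\delta,\gamma\in(0,1)$ and $C>0$, and a horizon $T$. In each round it proposes probabilities $p$ and then receives a blame vector $b\in\mathbb{R}^X$ with $\|b\|_1\le2C$.

Let $m=\lceil n/(\gamma k)\rceil$. The state is a point of the polytope
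\[
Z=\Big\{z\in[0,1]^{X\times\{1,\dots,m-1\}}:\ \sum_{x,j}z_{x,j}\le km\Big\},
\]
initially $z=0$. We read $z_{x,j}$ as a degree of belief that the unknown probability of $x$ exceeds $j/m$. By convention, every $z\in Z$ has $z_{x,0}=1$ and $z_{x,m}=0$.

\smallskip\noindent{\bf Proposing.}
Let $j_x$ be the least $j\ge1$ with $z_{x,j}\le\delta$, and set $p_x=j_x/m$.

\smallskip\noindent{\bf Updating.}
We have $z_{x,j_x-1}>\delta\ge z_{x,j_x}$. So there is $\lambda_x\in[0,1]$ for which the affine function
\[
\sigma_x(y)=\lambda_x\,y_{x,j_x-1}+(1-\lambda_x)\,y_{x,j_x}\qquad(y\in Z)
\]
satisfies $\sigma_x(z)=\delta$. Let $\nabla$ be the gradient of $y\mapsto\sum_xb_x\sigma_x(y)$. Replace $z$ by the Euclidean projection of $z+\nu\nabla$ on $Z$, where $\nu=\sqrt{2n/\gamma}\,/(2C\sqrt T)$.

\begin{lemma}\label{lem:rule}
For any blame vectors $b^1,\dots,b^T$, the proposals satisfy $|p^t|\le\gamma k+k/\delta$. Moreover, for every $q\in(0,1]^X$ with $|q|\le k$ there are vectors $s^t\in[0,1]^X$, determined by $q$ and $b^1,\dots,b^{t-1}$, such that $s^t_x=1$ whenever $q_x>p^t_x$, and
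\[
\sum_{t=1}^T\sum_x(s^t_x-\delta)\,b^t_x\ \le\ 2C\sqrt{2nT/\gamma}.
\]
\end{lemma}
\begin{proof}
We have $(j_x-1)\delta\le\sum_{j=1}^{m-1}z_{x,j}$. Hence $|p|\le n/m+k/\delta\le\gamma k+k/\delta$.

Define $y_{x,j}=\mathbf{1}[q_x>j/m]$, which agrees with the conventions at $j=0$ and $j=m$. For each $x$, at most $mq_x$ of the entries with $j\ge1$ are nonzero. So $y\in Z$ and $\|y\|_2^2\le m\min\{k,n\}\le2n/\gamma$. Put $s^t_x=\sigma^t_x(y)$. If $q_x>p^t_x=j_x/m$, then $y_{x,j_x-1}=y_{x,j_x}=1$, and so $s^t_x=1$.

Since $\sigma^t_x(z^t)=\delta$, the term of round $t$ equals $\langle\nabla^t,y-z^t\rangle$. Also $\|\nabla^t\|_2\le\|b^t\|_2\le2C$. Projection does not increase the distance to $y$, so
\[
\|z^{t+1}-y\|_2^2\le\|z^t-y\|_2^2-2\nu\langle\nabla^t,y-z^t\rangle+4\nu^2C^2 .
\]
Summing over $t$ bounds the total by $\|y\|_2^2/(2\nu)+2\nu C^2T\le2C\sqrt{2nT/\gamma}$.
\end{proof}

\section{Optimization with targeted samples}\label{sec:main}

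Algorithm~\ref{alg:main} has parameters $\alpha\ge1$, $\theta\in(0,1]$ and $\gamma,\epsilon,\xi\in(0,1/2]$. It uses the constants
\[
\Delta=\gamma\theta,\qquad \delta=\theta-\Delta,\qquad C=\frac{4\alpha}{\Delta},\qquad \beta=\frac{\Delta\epsilon}{12},\qquad k_0=\frac{4}{\gamma^2}\ln\frac{3\alpha}{\beta}.
\]
It keeps an incumbent solution and works in epochs. An epoch ends in one of three ways. The sample optima certify the incumbent, or a better solution is found, or the budget is raised. The factor $a$ damps the blame of very costly solutions, so that no bound on the costs is needed.

\begin{algorithm}[ht]
\caption{Targeted optimization over samples}\label{alg:main}
\DontPrintSemicolon
$\hat f\gets\calA(0)$;\quad $k\gets k_0$ \tcp*{start from the empty sample}
\For{epoch $i=1,2,\dots$}{
 $U\gets\hat f(X)$;\quad $\xi_i\gets\xi/(4i^2)$;\quad $T\gets\lceil50(C/\beta)^2(n/\gamma+\ln(1/\xi_i))\rceil$\;
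 Start the targeting rule with $k,\delta,\gamma,C,T$\;
 \For{$t=1,\dots,T$}{
  Get $p$ from the rule and draw $W\sim p$\;
  \eIf{$W$ has more than $(1+6\gamma)k/\theta$ keys}
   {$f\gets\hat f$;\quad $a\gets0$;\quad $Y_t\gets0$ \tcp*{skip the round}}
   {$f\gets\calA(W)$\;
    $a\gets\min\{1,\ CU/\max\{f(X),f(W)\}\}$;\quad $Y_t\gets\min\{f(W)/U,\ 2C\}$\;}
  Give the rule the blame $b_x=a\,f_x(1-W_x)/U$\;
 }
 \lIf{$\frac1T\sum_tY_t\ge1-\epsilon/2$}{\Return $\hat f$}
 \lElseIf{some $f$ of this epoch has $f(X)\le(1-\beta/2)U$}{$\hat f\gets f$}
 \lElse{$k\gets(1+\gamma)k$}
}
\end{algorithm}

Note that $\|b\|_1\le a(f(X)+f(W))/U\le2C$, as the rule requires. Let $L=\ln(f_0(X)/\OPT)$, where $f_0$ is the first incumbent.

\begin{theorem}\label{thm:main}
Let the solver have reference $g$ and ratio $\alpha$. It may be randomized and may depend on earlier calls. Let $p^*$ be any probabilities with
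\[
\Gamma_\theta(p^*)\le\frac{(\gamma\theta)^2\epsilon}{48\alpha}.
\]
With probability at least $1-\xi$, Algorithm~\ref{alg:main} halts and all of the following hold.
\begin{enumerate}
\item[(i)] Its output has cost at most $g(X)/(1-\epsilon)\le\alpha\OPT/(1-\epsilon)$.
\item[(ii)] Every call to the solver has at most $(1+10\gamma)(|p^*|+k_0)/\theta$ keys.
\item[(iii)] There are $I=O\big(L/(\gamma\theta\epsilon)+\gamma^{-1}\log(2n)\big)$ epochs, each with $O\big(\alpha^2(\gamma\theta)^{-4}\epsilon^{-2}(n/\gamma+\log(I/\xi))\big)$ calls.
\end{enumerate}
\end{theorem}

The all-ones vector has error $0$, so (i) needs no assumption on $F$. By Lemma~\ref{lem:between}(ii) with $\theta=1$, and with an $\alpha$-approximate solver, the samples have at most $1+10\gamma$ times as many keys as any \allg\ Poisson sample of expected error $\gamma^2\epsilon/(96\alpha^2)$, apart from the term $k_0$. No importance scores have to be computed for this.

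In Example~\ref{ex:gap}, take $p^*_x=1$ on $B_0\cup\{x_0\}$ and $p^*_x=1/d^2$ elsewhere. Then $\Gamma_{1/3}(p^*)=0$, so for constant $\gamma$ the samples have $O(\sqrt n+\log(1/\epsilon))$ keys.

\subsection{Analysis of a round}
Consider an epoch with $k\ge|p^*|+k_0$. Rescale all costs so that $U=1$. Then $V\le\alpha$, because $U\ge\OPT$. We apply Lemma~\ref{lem:rule} with
\[
q_x=\max\big\{p^*_x,\ \min\{1,k_0g_x/V\}\big\},
\]
which has $|q|\le|p^*|+k_0\le k$. The second term adds a small pps sample for the reference, which will control the upper tail of its estimate. For a round with vector $s$, blame $b$ and solution $f$, put
\[
\Phi=\sum_x(s_x-\delta)b_x,\qquad \iota=(1-f(X))_+ .
\]
Let $c=\Delta$ if $V\le1$, and $c=1-\delta$ otherwise. This number is fixed during the epoch, and $\Delta\le c\le1$.

\begin{lemma}\label{lem:round}
In each round of such an epoch, conditioned on the past, $\E[\Phi-c(1-Y)+2\iota]\ge-3\beta$.
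\end{lemma}
\begin{proof}
The past determines $p$ and $s$. We have $s_x=1$ whenever $p^*_x>p_x$, so Lemma~\ref{lem:couple} applies. Write $r=r_f$, $r_-=(-r)_+$ and $\mu=\min\{1,V\}$.

\smallskip\noindent{\bf Using the margin.}
From the definitions of $b$ and $W^s$,
\[
\Phi=(1-\delta)\,a\,(f(X)-f(W))-a\,(f(X)-f(W^s)).
\]
Lemma~\ref{lem:couple} gives $f(W^s)\ge g(W^s)+\psi(r)-\bar Gf(X)$. We also have $af(X)\le C$, $f(X)=V+r$ and $\psi(r)-\delta r=\Delta r_+-(1-\delta)r_-$. Therefore
\[
\Phi\ \ge\ \Delta a r_+-(1-\delta)ar_--\delta aV-(1-\delta)af(W)+a\,g(W^s)-C\bar G .
\]
Since $f(X)\ge1-\iota$, we have $r_+\ge1-\mu-\iota$ and $r_-\le V-\mu+\iota$. Put $D=(g(W^s)-2V)_+$. Then $(1-a)g(W^s)\le2\alpha(1-a)+D$. Substituting,
\begin{equation}\label{eq:step1}
\Phi\ \ge\ \Psi+(1-\delta)\mu+\big(g(W^s)-V\big)-\iota-D-C\bar G ,
\end{equation}
where
\[
\Psi=\Delta ar_+-(1-\delta)af(W)-2\alpha(1-a).
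\]

\smallskip\noindent{\bf Removing the damping.}
We claim that
\begin{equation}\label{eq:step2}
\Psi\ \ge\ \Delta(1-\mu)-\iota-(1-\delta)Y-3\alpha\,\mathbf{1}[\text{the round is skipped}].
\end{equation}
There are four cases.
\begin{itemize}
\item $a=1$. Then $f(W)\le C$, so $Y=f(W)$. The claim follows from $r_+\ge1-\mu-\iota$.
\item $0<a<1$ and $f(X)\ge f(W)$. Then $af(X)=C$, so $\Delta ar_+\ge\Delta(C-\alpha)\ge3\alpha\ge2\alpha+1$. Also $af(W)\le\min\{f(W),C\}\le Y$.
\item $0<a<1$ and $f(W)>f(X)$. Then $af(W)=C$ and $Y=\min\{C/a,2C\}\ge C+C(1-a)$. As $(1-\delta)C\ge\Delta C=4\alpha$, this gives $-(1-\delta)af(W)\ge-(1-\delta)Y+4\alpha(1-a)$. Moreover $\Delta ar_+\ge\Delta(1-\mu)-\iota-(1-a)$. The claim follows because $4\alpha\ge2\alpha+1$.
\item $a=0$. The round is skipped, $Y=0$ and $\Psi=-2\alpha\ge\Delta(1-\mu)-3\alpha$.
\end{itemize}

\smallskip\noindent{\bf Three error terms.}
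First, $C\,\E\bar G=C\,\Gamma_\theta(p^*)\le\beta$.

Second, Lemma~\ref{lem:rule} gives $|p|\le(1+3\gamma)k/\theta$. We have $(1+\gamma)(1+3\gamma)\le1+6\gamma$ and $k\ge k_0$. By the Chernoff bound, the round is skipped with probability at most $e^{-\gamma^2k_0/3}\le\beta/(3\alpha)$.

Third, let $R=g(W^s)/V$. Then $k_0(R-1)=\sum_x(\chi_x-\E\chi_x)$, where $\chi_x=k_0(1-s_x)g_xW_x/V$ and the sum is over the keys with $s_x<1$ and $p_x<1$. Such a key has $q_x\le p_x<1$, and hence $p_x\ge k_0g_x/V$. So the $\chi_x$ are independent, lie in $[0,1]$, and have total mean at most $k_0$. Using $\E e^{\chi}\le e^{(e-1)\E\chi}$, we get $\E e^{k_0(R-1)}\le e^{(e-2)k_0}$. Since $k_0\ge1$,
\[
\E D=V\,\E(R-2)_+\le\alpha\,\E e^{k_0(R-2)}\le\alpha e^{-k_0/4}\le\beta .
\]

\smallskip\noindent{\bf Taking expectations.}
We have $\E g(W^s)=V$. So \eqref{eq:step1}, \eqref{eq:step2} and the three bounds give
\[
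\E[\Phi+2\iota]\ \ge\ \Delta(1-\mu)+(1-\delta)(\mu-\E Y)-3\beta .
\]
If $V>1$, then $\mu=1$ and this is the claim. If $V\le1$, then \eqref{eq:solver} gives $\E Y\le\E g(W)=V=\mu$. We may then replace $1-\delta$ by the smaller coefficient $\Delta$, which gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Condition on the history before epoch $i$, and let bars denote averages over its rounds.

\smallskip\noindent{\bf The test is sound for every budget.}
By \eqref{eq:solver}, $Y_t\le g(W)/U$. So $Y_t$ has conditional mean at most $V/U$, and it lies in $[0,2C]$. By the Azuma bound, $\overline Y<V/U+\epsilon/2$ except with probability $e^{-T\epsilon^2/(8C^2)}\le\xi_i$. In that case, passing the test implies $U\le V/(1-\epsilon)$.

\smallskip\noindent{\bf A sufficient budget is not raised.}
Suppose $k\ge|p^*|+k_0$. We have $|\Phi|\le\|b\|_1\le2C$ and $C\ge4$. So the variable in Lemma~\ref{lem:round} lies in $[-5C,5C]$. By the Azuma bound, except with probability $e^{-T\beta^2/(50C^2)}\le\xi_i$,
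\[
\overline\Phi-c(1-\overline Y)+2\overline\iota\ \ge\ -4\beta .
\]
Lemma~\ref{lem:rule} and the choice of $T$ give $\overline\Phi\le2C\sqrt{2n/(\gamma T)}\le\beta$. If no solution of the epoch improves the incumbent by the required factor, then $2\overline\iota\le\beta$. Hence $c(1-\overline Y)\le6\beta=\Delta\epsilon/2$. Since $c\ge\Delta$, the test passes.

\smallskip\noindent{\bf Counting.}
The exceptional events have total probability at most $2\sum_i\xi_i\le\xi$. Outside them, (i) holds and the budget never exceeds $(1+\gamma)(|p^*|+k_0)$. Since $(1+6\gamma)(1+\gamma)\le1+10\gamma$, we get (ii). The budget is raised $O(\gamma^{-1}\log(2n))$ times, because $|p^*|\le n$. The incumbent is replaced at most $2L/\beta$ times. Together with $C/\beta=48\alpha/(\Delta^2\epsilon)$, this gives (iii).
\end{proof}

\smallskip\noindent{\bf Side note:}
Maximization with an exact solver and additive error reduces to our setting when bounds $u_x\ge f_x$ are known. Apply the algorithm to the vectors $2u-f$, whose costs lie between $u(X)$ and $2u(X)$. Their excesses are $r_f(w)=f^*(w)-f(w)$, where $f^*$ is now a maximizer. For a target error $0<\tau\le2u(X)$, take $\alpha=1$ and $\epsilon=\tau/(4u(X))$. The output is then within $\tau$ of the maximum. Conclusion (ii) holds for every $p^*$ with $\E_{W\sim p^*}\sup_f(\theta r_f-r_f(W))\le(\gamma\theta)^2\tau/192$.

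\section{Targeting within one multi-objective sample}\label{sec:pool}

Algorithm~\ref{alg:main} evaluates each solution on all the data. We now replace the data by one multi-objective pps sample, which we call the \emph{pool}. The pool need not be \allg\ for $F$. It only has to be accurate for the solutions that the solver can return on small subsets of the pool, and there are few of those.

In this section $k_0$ is the constant of Section~\ref{sec:main} for ratio $2\alpha$, and we assume $\epsilon<1/2$. For a given $k$, let
\[
K=(1+16\gamma)\frac{k+2k_0}{\theta},\qquad \eta=\frac{(\gamma\theta)^2\epsilon}{20000\,\alpha^2},\qquad \ell=c_1\frac{K}{\eta^2}\ln\frac{hK}{\eta},
\]
where $c_1$ is a sufficiently large absolute constant. We draw $W^0\sim p^0$ with $p^0_x=\min\{1,\ell\pi_x\}$, and let $P$ be its set of keys. We then run Algorithm~\ref{alg:main} on the keys $P$ and the costs $f_xW^0_x$, with ratio $2\alpha$ and $\xi=1/20$. A call with weights $w$ is passed to the solver with weights $W^0_xw_x$. We abort rather than make a call with more than $K$ keys.

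\begin{theorem}\label{thm:pool}
Let the solver be a deterministic function of its input, with reference $g=\alpha f^*$. Suppose some $p^*$ has $|p^*|\le k$ and $\Gamma_\theta(p^*)\le\alpha\eta$. With probability at least $2/3$, the procedure returns a solution of cost at most $\alpha\OPT/(1-2\epsilon)$. It makes one pass over the data, keeps at most $20h\ell$ keys, and calls the solver on at most $K$ keys at a time. The number of calls obeys Theorem~\ref{thm:main}(iii) with $20h\ell$ in place of $n$.
\end{theorem}
\begin{proof}
We list five events, each of probability at least $19/20$. The first is $|P|\le20h\ell$, by Markov's inequality. Given it, and since $\gamma k_0\ge1$, the targeting rule proposes only values in
\[
\Lambda=\{j/m:\ 1\le j\le m\le\lceil20h\ell\rceil\}.
\]
Call a weighted sample \emph{admissible} if it has at most $K$ keys and each of its keys $x$ has weight $1/(p^0_xu_x)$ for some $u_x\in\Lambda$. Let $F_0$ consist of $f^*$ and the outputs of the solver on the admissible samples contained in $P$.

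\smallskip\noindent{\bf The pool is accurate on $F_0$.}
Fix an admissible sample with key set $J$. Its output $f$ does not depend on the pool. Condition on $J\subseteq P$. Keys with $p^0_x=1$ contribute to $f(W^0)$ without error, and every other key has $f_x/p^0_x\le f(X)/\ell$. So the keys of $J$ cause an error of at most $Kf(X)/\ell\le\eta f(X)/2$. By the Chernoff bound, the remaining keys cause an error above $\eta f(X)/2$ with probability at most $2e^{-\eta^2\ell/12}$.

We sum over admissible samples, using $\sum_{|J|=j}\Pr[J\subseteq P]\le(h\ell)^j$. The total failure probability is at most
\[
2e^{-\eta^2\ell/12}\sum_{j\le K}(h\ell|\Lambda|)^j\ \le\ 4e^{-\eta^2\ell/12}(21h\ell)^{3K}\ \le\ 1/20,
\]
by the choice of $\ell$. This is the second event. The third is the same accuracy for $f^*$, which follows from the Chernoff bound. Together they give
\begin{equation}\label{eq:acc}
|f(W^0)-f(X)|\le\eta f(X)\qquad\text{for all }f\in F_0 .
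\end{equation}
Consider the instance with keys $P$ and family $F_0$. For the analysis, let its solver return $f^*$ on inadmissible inputs. By \eqref{eq:acc}, this solver has reference $(g_xW^0_x)_{x\in P}$ and ratio $2\alpha$.

\smallskip\noindent{\bf The pool inherits the margin.}
For $x\in P$ let $q_x=\min\{1,p^*_x/p^0_x\}$. The sum $|q|$ has independent terms in $[0,1]$ and mean at most $k$. The fourth event is $|q|\le(1+\gamma)(k+k_0)$. It fails with probability at most $e^{-\gamma^2k_0/3}\le1/20$.

Sampling the pool with $q$ and multiplying the weights gives $W'\sim\min\{p^0,p^*\}$. Let $B=\{x:p^*_x>p^0_x\}$. On $B$ we have $p^0_x=\ell\pi_x$, so $\sum_{x\in B}\pi_x\le k/\ell$. Define $W^*\sim p^*$ to equal $W'$ outside $B$ and to be drawn afresh on $B$. Put $\zeta=\sum_{x\in B}\pi_x(W'_x+W^*_x)$. Then $\E\zeta\le2k/\ell\le\eta$, and $|f(W')-f(W^*)|\le\zeta f(X)$ for all $f\in F$.

Recall that $\psi$ is $1$-Lipschitz and that $V\le\alpha f(X)$. Under \eqref{eq:acc}, every $f\in F_0$ therefore satisfies
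\[
\frac{\psi(r_f(W^0))-r_f(W')}{f(W^0)}\ \le\ 2G(W^*)+4\alpha(\eta+\zeta).
\]
The right side is nonnegative and has expectation at most $10\alpha\eta$. The fifth event is that its expectation given $W^0$ is at most $200\alpha\eta$, by Markov's inequality. In that case $q$ has margin $\theta$ on the pool instance, with error at most $200\alpha\eta\le(\gamma\theta)^2\epsilon/(48\cdot2\alpha)$.

\smallskip\noindent{\bf Applying Theorem~\ref{thm:main}.}
Assume the five events. With probability $19/20$, all calls have at most $(1+10\gamma)(|q|+k_0)/\theta\le K$ keys, so they are admissible and there is no abort. The output $f\in F_0$ then has $f(W^0)\le g(W^0)/(1-\epsilon)$. By \eqref{eq:acc},
\[
f(X)\le\frac{1+\eta}{1-\eta}\cdot\frac{\alpha\OPT}{1-\epsilon}\le\frac{\alpha\OPT}{1-2\epsilon}.
\]
Also by \eqref{eq:acc}, the value of $L$ on the pool exceeds its value on the data by at most $1$. The total failure probability is at most $6/20$.
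\end{proof}

\section{Lower bound on the sample size}\label{sec:lower}

We now show that the factor $1/\theta$ is necessary, including its leading constant. The algorithm may choose any keys and weights, adaptively and at random. It sees every returned solution in full and has unlimited computation.

\begin{theorem}\label{thm:lower}
Let $\theta\in(0,1]$, $\gamma\in(0,1/4)$ and $R>1$, and let $k\ge1/\gamma$ be an integer. There is a distribution over families $F$ on a fixed set of keys, each with an exact deterministic solver, with these properties.
\begin{enumerate}
\item[(i)] All the families share pps bounds $\pi$ of overhead $1+1/\gamma$.
\item[(ii)] Each family has probabilities $p^*$ with $|p^*|\le k+2$ and $\Gamma_\theta(p^*)=0$.
\item[(iii)] Each family has a weighted set of $k+1$ keys that preserves every cost within a factor $1\pm\gamma/2$.
\item[(iv)] An algorithm that makes $T$ calls, each with at most $(1-4\gamma)k/\theta$ keys, receives a solution of cost below $R\cdot\OPT$ with probability at most $2Te^{-\gamma^3k/12}$.
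\end{enumerate}
\end{theorem}
\begin{proof}
Let $N=\max\{k,\lfloor(1-2\gamma)k/\theta\rfloor\}$ and $M=\max\{R,1/(\gamma\theta)\}$. The keys are $[N]\cup\{x_0\}$. Choose a uniformly random set $H\subseteq[N]$ of size $k$. Call $A\subseteq[N]$ \emph{typical} if $|A|\ge\gamma N$ and $|A\cap H|$ is within a factor $1\pm\gamma/2$ of $|A|k/N$.

The family contains $f^*$, which costs $1$ at $x_0$. For each typical $A$ it also contains $f_A$, which costs $M/|A|$ at each key of $A$. All other entries are $0$. Thus $\OPT=1$ and $f_A(X)=M\ge R$.

On input $w$, let $A(w)$ be the set of keys of $[N]$ with weight $0$. If $A(w)$ is typical, the solver returns $f_{A(w)}$. This solution has sample cost $0$ and so is optimal. Otherwise the solver returns the first minimizer in a fixed order.

For (i), take $\pi_x=1/(\gamma N)$ on $[N]$ and $\pi_{x_0}=1$. For (iii), give weight $N/k$ to the keys of $H$ and weight $1$ to $x_0$.

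For (ii), take $p^*_x=1$ on $H\cup\{x_0\}$ and $p^*_x=1/N$ elsewhere. If $N=k$, the sample is the whole data set. Otherwise $k/N\ge(1+2\gamma)\theta$. Every outcome $W^*$ and every typical $A$ then satisfy
\[
f_A(W^*)-f^*(W^*)\ \ge\ (1-\gamma/2)(1+2\gamma)\theta M-1\ \ge\ (1+\gamma)\theta M-1\ \ge\ \theta M\ \ge\ \theta\,r_{f_A}.
\]
So $G(W^*)=0$.

For (iv), note that $N\ge(1-3\gamma)k/\theta$, since $\gamma k\ge1$. Every call therefore has at most $(1-\gamma)N$ keys, which gives $|A(w)|\ge\gamma N$. Fix the random choices of the algorithm, and imagine answering every call $w$ with $f_{A(w)}$. This determines sets $A_1,\dots,A_T$ that do not depend on $H$.

Each $|A_t\cap H|$ is hypergeometric with mean at least $\gamma k$. By the Chernoff bound, $A_t$ fails to be typical with probability at most $2e^{-\gamma^3k/12}$. If all the $A_t$ are typical, the real run coincides with the imagined one, and every returned solution has cost $M$.
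\end{proof}

For fixed $\gamma$, $\theta$ and $\epsilon$ and large $k$, Theorems~\ref{thm:main} and~\ref{thm:lower} locate the transition on these instances. Calls with $(1+O(\gamma))k/\theta$ keys succeed in polynomially many steps, while calls with $(1-O(\gamma))k/\theta$ keys need exponentially many.

Taking $\theta=1/k$ shows why a margin has to appear in the comparison. There are then $n=\Theta(k^2)$ keys. A Poisson sample of expected size $O(\sqrt n)$ always has $f^*$ as its only minimizer, and a coreset of that size exists. Still, an algorithm with $e^{o(\sqrt n)}$ calls must pass $\Omega(n)$ keys to the solver.

\section{Conclusion}\label{sec:concl}

We considered minimizing a sum of nonnegative costs through a solver that accepts only small samples. The probabilities can be learned from the solver's own mistakes. If some Poisson sample of size $k$ has margin $\theta$ with small enough error, then about $k/\theta$ keys per call suffice, and in the worst case they are necessary for any subexponential number of calls.

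Our bounds on the number of calls are polynomial but large, and we have not tried to optimize them. The trade-off between the number of calls and the sample size above the threshold is open. It would also be useful to know whether the one-pass guarantee can be obtained without bounds on the pps probabilities.

\end{document}
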